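\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\snr}{\mathsf{snr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Was}{\mathcal W_1}
\newcommand{\Pp}{\Pi^{\perp}}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\nO}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\st}[1]{[\![#1]\!]}
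\DeclareMathOperator{\Tr}{Tr}

\title{Robustness Does Not Imply Tractability\\ in the Semi-Random Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the semi-random stochastic block model, in which a community occupies an
$\alpha$ fraction of the vertices. An adversary chooses all edges that avoid the community
and may make monotone changes to the others. Exhaustive search list-decodes the community at
signal-to-noise ratio $\tilde O(\alpha^{-2})$, the scale of the Kesten--Stigum threshold,
whereas the standard semidefinite program is analyzed at $\alpha^{-3}$.

We show that a polynomial gap is inherent. Assuming hardness of the noisy planted sparse vector
problem, no polynomial-time algorithm succeeds at signal-to-noise ratio $\alpha^{-5/2+\eps}$,
even for constant $\alpha$ and lists of polynomial size. For this model, this gives a negative
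answer to Steinhardt's question whether robustness implies tractability. We obtain the same
exponent for $\Z_2$ synchronization without monotone changes, for algorithms with
exponentially small failure probability.

The main step is to construct a random matrix with more than $\sqrt n$ outlying eigenvalues
in which any fixed $\alpha$ fraction of the rows is close to Gaussian in Wasserstein distance.
\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A guarantee for finding one community in a network should not depend on a model for the rest
of the network. Semi-random models, going back to Feige and Kilian \cite{FK01}, express this
by making only the edges that touch the community random. We work with the block model of
\cite{CSV17,SCV18,Ste17}, together with the monotone changes of \cite{FK01,MPW16}.

\begin{definition}[Semi-random stochastic block model]\label{def:sbm}
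Let $\alpha\in(0,1)$ and $0<q<p\le 1$. Each vertex of $[n]$ joins the community $S$
independently with probability $\alpha$. Pairs inside $S$ become edges with probability $p$,
and pairs with exactly one endpoint in $S$ with probability $q$, all independently.
An adversary who sees $S$ and these edges may add edges inside $S$ and delete edges
between $S$ and its complement. It also chooses all edges outside $S$.
We observe the resulting graph $G$.
\end{definition}

The adversary can add about $1/\alpha$ copies of the community, so one asks for a list.

\begin{definition}[List recovery]
A list of subsets of $[n]$ achieves \emph{list recovery} if it contains a set $T$ with
$|T\triangle S|\le |S|/2$.
\end{definition}

We take $q=1/2$ and define the signal-to-noise ratio $\snr:=n(p-q)^2$. If the edges outside
$S$ are also random with density $q$ and there is no adversary, spectral methods work once
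$\snr$ is a large multiple of $\alpha^{-2}$. This is the scale of the \emph{Kesten--Stigum
threshold} (KS threshold). With an adversary, Charikar, Steinhardt and Valiant \cite{CSV17}
gave a polynomial-time algorithm at $\snr=\tilde O(\alpha^{-3})$. The same authors
\cite{SCV18} gave an exponential-time estimator at $\snr=O(\alpha^{-2}\log(1/\alpha))$.
Both bounds survive monotone changes (Proposition~\ref{prop:upper}).

Thus, up to a logarithm, the community is robustly identifiable all the way down to the KS
threshold. Steinhardt \cite{Ste17} asked whether such robustness implies tractability, or
whether robust recovery can be computationally harder than non-robust recovery. For cliques
($p=1$), the case he posed formally, efficient algorithms now essentially match the
statistical bound \cite{BKS23,BBKS24,GW25}. For weak signals, it has remained open whether
efficient algorithms can reach the exponent $2$.

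We show that they cannot, under a hypothesis about a problem with no adversary in it.

\begin{definition}[Noisy planted sparse vector]\label{def:psv}
Given $n,R,\alpha$, we observe $Z\in\R^{n\times(R+1)}$. Under the \emph{null} distribution its
entries are independent $N(0,1/n)$. Under the \emph{planted} distribution $Z=(y\,|\,U)\,O$,
where $U\in\R^{n\times R}$ has independent $N(0,1/n)$ entries, $O$ is Haar orthogonal, and
\[
 y=\frac1{\sqrt n}\Big(\sqrt{1-\eta^2}\,\frac{x}{\sqrt{2\alpha}}+\eta g\Big),
 \qquad \eta=n^{-1/4},\quad g\sim N(0,I_n).
\]
The coordinates of $x$ are independent and equal $1,-1,0$ with probabilities
$\alpha,\alpha,1-2\alpha$. The variables $x,g,U,O$ are independent.
\end{definition}

\begin{hypothesis}\label{hyp}
Fix $\delta\in(0,1/4)$. Let $R=\lceil n^{1/2+\delta}\rceil$ and
$n^{-\delta/10}\le\alpha(n)\le1/4$. No randomized polynomial-time test distinguishes the two
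distributions of Definition~\ref{def:psv} with advantage $\Omega(1)$.
\end{hypothesis}

Spectral and sum-of-squares algorithms for this problem need $\alpha R\lesssim\sqrt n$
\cite{BKS14,HSSS16,MW21}. Low-degree lower bounds \cite{MW21} and sum-of-squares lower bounds
for non-Gaussian component analysis \cite{DKPP24} support the hypothesis. The noise $\eta$
places the problem outside the scope of the lattice algorithms of \cite{ZSWB22,DK22}, which
need exponentially small noise.

\subsection{Results}

Our main result is a computational lower bound that exceeds the KS threshold by a factor of
almost $\alpha^{-1/2}$.

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp}. For every $\eps\in(0,1/2)$ there is $\alpha_\eps>0$ with the
following property. Let $q=1/2$, and let $\alpha=\alpha(n)$ and $p=p(n)$ satisfy
\[
 n^{-\eps/1000}\le\alpha\le\alpha_\eps,\qquad \snr\le\alpha^{-5/2+\eps}.
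\]
Then no polynomial-time algorithm achieves list recovery in the model of
Definition~\ref{def:sbm} with probability at least $1/2$ against every adversary for all
large $n$.
\end{theorem}

The theorem covers constant $\alpha$, so it also excludes running time $n^{f(\alpha)}$ for
every $f$. The list may have any polynomial size. To our knowledge, earlier reductions to
this model stop at the KS threshold \cite{BB20}.

The hardness is not caused by a lack of information. The next proposition adapts known
arguments to our exact setting.

\begin{proposition}[Proved in Appendix~\ref{app:upper}]\label{prop:upper}
There are absolute constants $C,\alpha_0>0$ such that the following hold against every
adversary when $q=1/2$, $n^{-1/4}\le\alpha\le\alpha_0$ and $n$ is large.
\begin{enumerate}
\item If $\snr\ge C\alpha^{-2}\log(1/\alpha)$, an inefficient estimator achieves list recovery
with at most $4/\alpha$ sets, with probability at least $1-e^{-\alpha^2n}$.
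\item If $\snr\ge C\alpha^{-3}$, a polynomial-time algorithm achieves list recovery with
probability $1-o(1)$.
\end{enumerate}
\end{proposition}

The same construction applies to a signed Gaussian model in which the adversary cannot alter
any entry that involves the community. We write $W\sim\mathrm{GOE}(n)$ for a symmetric matrix
with independent entries on and above the diagonal, distributed as $N(0,1/n)$ off the diagonal
and $N(0,2/n)$ on it.

\begin{definition}[$\Z_2$ synchronization with a majority of outliers]\label{def:z2}
Draw $x$ as in Definition~\ref{def:psv} and let $S$ be its support. For $\lambda>0$, form
$\frac\lambda n xx^\top+W$ with $W\sim\mathrm{GOE}(n)$. An adversary who sees $x$ and this
matrix rewrites the principal submatrix outside $S$. A list of vectors in $\{0,\pm1\}^n$
achieves list recovery if one of them has $\|\hat x-x\|^2\le|S|/2$.
\end{definition}

\begin{theorem}[Proved in Appendix~\ref{app:z2}]\label{thm:z2}
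Let $\eps,\alpha$ be as in Theorem~\ref{thm:main}. Consider the task of list recovery in
Definition~\ref{def:z2} with probability at least $1-e^{-\alpha^2n}$, against every adversary
and for all large $n$. An inefficient estimator solves it with at most $4/\alpha$ vectors if
$\lambda^2\ge C\alpha^{-2}\log(1/\alpha)$. Under Hypothesis~\ref{hyp}, no polynomial-time
algorithm solves it if $\lambda^2\le\alpha^{-5/2+\eps}$.
\end{theorem}

We note what is not proved. Theorem~\ref{thm:main} concerns dense graphs and uses monotone
changes. Theorem~\ref{thm:z2} avoids monotone changes, but asks for an exponentially small
failure probability. Neither theorem covers graphs of bounded degree or the one-community
model without monotone changes. We also do not close the gap between the exponents $5/2$
and~$3$.

\section{Related previous work}

\paragraph{Semi-random cliques.}
Efficient algorithms for cliques of size about $n^{2/3}$ were given in \cite{CSV17,MMT20}.
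This corresponds to the exponent $3$ above. Buhai, Kothari and Steurer \cite{BKS23} reached
size $n^{1/2+\eps}$ in the presence of monotone deletions. Without deletions,
\cite{BBKS24,GW25} reached $\tilde O(\sqrt n)$. Steinhardt \cite{Ste17} had shown that recovery
from one known member is statistically impossible at size $o(\sqrt n)$. These results concern
the strongest possible signal per edge. Theorem~\ref{thm:main} shows that the picture changes
when $p-q$ is close to $n^{-1/2}$.

\paragraph{Lower bounds for semi-random models.}
Brennan and Bresler \cite{BB20} reduce a variant of planted clique to semi-random planted
dense subgraph and obtain hardness up to the KS threshold. Moitra, Perry and Wein \cite{MPW16}
show that monotone changes move the statistical threshold of the sparse two-community model
by a constant factor. The low-degree bounds of \cite{BKS23} concern certifying the absence of
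bicliques in random graphs. They limit one approach to recovery, rather than recovery itself.

\paragraph{Few corrupted vertices.}
With two balanced communities and a small enough constant fraction of corrupted vertices,
Ding, d'Orsi, Hua and Steurer \cite{DdHS23} reach the KS threshold in polynomial time. They
bound the contribution of a few rows and columns to a semidefinite program through the
spectral norm. We use a bound of this type in Proposition~\ref{prop:upper}.

\paragraph{Spiked random matrices.}
Hiding a structured vector in a large eigenspace is the spectral planting idea of Bandeira,
Kunisky and Wein \cite{BKW20}. A spike below the BBP threshold \cite{BBAP05} is known to
shift linear spectral statistics \cite{OMH13}, and Chebyshev polynomials relate such
statistics to cycle counts \cite{BM17}. The matrix $H_z$ below is a version of the Bethe
Hessian \cite{SKZ14}. What we add is a way to cancel the shift caused by more than $\sqrt n$
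spikes on a set of rows that is unknown to us.

\section{Techniques}

This section is an informal outline. Call the entries of a symmetric matrix that have an
index in $S$ its \emph{strip}. A reduction has to get the distribution of the strip right,
and is free elsewhere. It does not know $S$.

\paragraph{Decoy eigenvectors.}
A first attempt is to output $W+\theta ZZ^\top=W+\theta yy^\top+\theta UU^\top$ with
$W\sim\mathrm{GOE}(n)$. The term $\theta yy^\top$ plants the community $S=\{i:x_i=1\}$ with
signal-to-noise ratio about $\theta^2/\alpha^2$. For $\theta\gg1$ we are far above the KS
threshold, and $y$ creates an outlying eigenvalue. So does each of the $R$ columns of $U$,
and these decoys are what hides $y$.

On the $\alpha n\times n$ matrix of rows in $S$, a decoy has singular value
$\theta\sqrt\alpha$. The BBP threshold for this aspect ratio is $\alpha^{1/4}$. So for
$\theta\ll\alpha^{-1/4}$ the decoys produce no outlier in the strip. This gives the exponent
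$5/2$.

\paragraph{Many decoys are visible.}
The first attempt fails, because each decoy moves the singular values of the strip by a
fraction of their spacing, and these shifts add up. Ignoring powers of $\alpha$, undoing them
costs $R/\sqrt n$ in Frobenius norm. Moving every entry by as much as the planted signal buys
only $O(1)$. So the first attempt needs $R\lesssim\sqrt n$, exactly where the sparse vector
problem is easy.

\paragraph{Cancelling the decoys without knowing the community.}
Let $V_s$ be the strip of $W+sUU^\top$. As $s$ grows, the law of $V_s$ is transported by the
velocity field given by the strip of $\E[UU^\top\mid V_s]$. Integration by parts in the
posterior shows that
\[
 \E[UU^\top\mid V_s]\approx\tfrac Rn\,H_s(V_s)^{-1},\qquad H_z(V)=I-zV+z^2\Lambda,
\]
for a diagonal matrix $\Lambda$ that depends on $S$. The reduction cannot compute this field.
However, for \emph{small} $z$, the matrix $H_z(V_0)^{-1}$ is close to the conditional
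expectation, given $V_0$, of $(1+z^2-zW)^{-1}$. This last matrix does not involve $S$.

The power series of $(1+z^2-zW)^{-1}$ diverges for $|z|>1$, but that of $H_z(V_0)^{-1}$
converges up to radius about $\alpha^{-1/4}$. We therefore truncate the divergent series at
a logarithmic degree, integrate it from $0$ to $\theta$, and subtract $R/n$ times the result
from $W$. On the strip, the conditional mean of this correction cancels the decoys. Its
fluctuations are absorbed by fresh Gaussian noise.

\paragraph{From a coupling to an adversary.}
We obtain a coupling of our strip with a Gaussian one, with Frobenius error $n^{-\Omega(1)}$.
Both laws are invariant under rotations that preserve the coordinate subspace of $S$. A random
such rotation spreads the error until it is smaller than the signal in \emph{every}
off-diagonal entry. After thresholding, an error of this size is a monotone change.

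\section{Preliminaries and Notations}

\paragraph{Matrix notations.}
For $S\subseteq[n]$ let $k=|S|$ and $a=k/n$. Let $\Pi$ be the coordinate projection onto $S$,
let $\Pp=I-\Pi$, and let $\Lambda=\Pi+a\Pp$. The strip of a matrix $M$ is
\[
 \st M:=M-\Pp M\Pp .
\]
This map is an orthogonal projection for the Frobenius inner product. Scalar functions act on
symmetric matrices through their eigenvalues. If $f:\R\to\mathbb C$ is $L$-Lipschitz, then
\begin{equation}\label{eq:lip}
 \nF{f(M)-f(M')}\le L\nF{M-M'}.
\end{equation}
Indeed, in terms of eigenpairs, the square of the left side is
$\sum_{i,j}|f(\lambda_i)-f(\lambda'_j)|^2\langle v_i,v'_j\rangle^2$.

\paragraph{Conventions.}
The letter $C$ denotes absolute constants, and $n$ is always large enough in terms of $\eps$.
A random matrix is \emph{negligible} if its expected Frobenius norm is at most
$\exp(-n^{\Omega(1)})$. By Cauchy--Schwarz, a matrix with second moment $n^{O(1)}$ is
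negligible if it vanishes outside an event of probability $\exp(-n^{\Omega(1)})$.
Algorithms are given the model parameters and may use real arithmetic.

\paragraph{Wasserstein distance.}
We write $\Was(X,X')$ for the minimum of $\E\nF{X-X'}$ over all couplings of the laws of $X$
and $X'$. By Kantorovich duality it equals the supremum of $\E\phi(X)-\E\phi(X')$ over smooth
$1$-Lipschitz $\phi$. Adding the same independent variable to both sides does not increase it.

\paragraph{Gaussian facts.}
A $\mathrm{GOE}(n)$ matrix is $\sqrt{2/n}$ times a standard Gaussian vector in the space of
symmetric matrices with the Frobenius norm. We use the following standard facts.
\begin{itemize}
\item[(G1)] \cite{DS01} For $N\ge N'$, all singular values of an $N\times N'$ standard Gaussian
matrix are within $\sqrt{N'}+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$. A fixed
$k\times k$ principal submatrix of $\mathrm{GOE}(n)$ has operator norm at most $3\sqrt{k/n}$
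with probability at least $1-2e^{-k/4}$.
\item[(G2)] \cite{BLM13} If $h$ is a real $L$-Lipschitz function of a standard Gaussian vector,
then $\operatorname{Var}h\le L^2$ and $\E e^{h-\E h}\le e^{L^2/2}$.
\item[(G3)] \cite{Tal96} For a standard Gaussian measure $\gamma$ and any probability measure
$\nu$, we have $\Was(\nu,\gamma)^2\le2\KL(\nu\|\gamma)$.
\end{itemize}

\section{Hardness above the KS threshold}\label{sec:main}

Fix $\eps\in(0,1/2)$ and $n^{-\eps/1000}\le\alpha\le\alpha_\eps$. Set
\[
 \delta=\frac\eps{100},\quad R=\lceil n^{1/2+\delta}\rceil,\quad
 \theta=\alpha^{-1/4+\eps/4},\quad r=c_0\alpha^{-1/4},\quad
 D=\Big\lfloor\frac{\log n}{10\log(1/\alpha)}\Big\rfloor,\quad K=3(8\theta)^D,
\]
where $c_0$ is the absolute constant of Lemma~\ref{lem:regular}. For small $\alpha_\eps$ we have
$8\theta\le\alpha^{-1/4}$ and $\theta/r\le\alpha^{\eps/5}\le1/2$. It follows that
\begin{equation}\label{eq:params}
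 K\le3n^{1/40},\qquad \frac{K^2R^{3/2}}n\le n^{-1/6},\qquad
 \frac R{\sqrt n}\Big(\frac\theta r\Big)^D\le\frac{2n^{-\delta}}\alpha .
\end{equation}

For $t\in\R$ let $\bar t$ be the closest point of $[-3,3]$. Define functions $u_j$ by
\[
 g_z(t):=\frac1{1+z^2-z\bar t}=\sum_{j\ge0}z^ju_j(t),\qquad |z|\le1/8.
\]
They are rescaled Chebyshev polynomials of the second kind in $\bar t$. For $|z|\le 1/8$ the
function $g_z$ is bounded by $2$ and is $\frac12$-Lipschitz. By Cauchy's formula, $u_j$ is
bounded by $2\cdot8^j$ and is $8^j$-Lipschitz. Put
\[
 f_s=\sum_{j=0}^Ds^ju_j,\qquad \Psi=\frac Rn\int_0^\theta f_s\,ds,\qquad
 \ell=\frac{\theta KR}n .
\]
For $0\le s\le\theta$, the supremum norm and the Lipschitz constant of $f_s$ are at most $K$.
Those of $\Psi$ are at most $\ell$.

Theorem~\ref{thm:main} rests on the following unconditional statement. The matrix $Y_0$ does
not depend on $S$.

\begin{theorem}\label{thm:coupling}
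Let $W_0,W\sim\mathrm{GOE}(n)$ and let $U\in\R^{n\times R}$ have $N(0,1/n)$ entries, all
independent. Let $Y_0=W_0+W-\Psi(W)+\theta UU^\top$. For every $S\subseteq[n]$ with
$\alpha/2\le|S|/n\le3\alpha$,
\[
 \Was\big(\st{Y_0},\ \sqrt2\,\st W\big)\le n^{-\delta/2}.
\]
\end{theorem}

Given a list recovery algorithm $\mathcal A$, the reduction is as follows. We identify sets with
their indicator vectors and write $\mu=\theta/(2\alpha n)$.

\begin{mdframed}[nobreak=true]
\begin{algorithm}[Test for a planted sparse vector]\label{alg}\mbox{}\\
\textbf{Input:} $Z\in\R^{n\times(R+1)}$.
\begin{enumerate}
\item Sample independent $W_0,W\sim\mathrm{GOE}(n)$ and set $Y=W_0+W-\Psi(W)+\theta ZZ^\top$.
\item Let $G$ have the edge $\{i,j\}$ if and only if $Y_{ij}>\mu/4$. Run $\mathcal A$ on $G$.
\item Let $P_Z$ be the orthogonal projection onto the column span of $Z$. Output ``planted'' if
the list contains a nonzero $w\in\{0,\pm1\}^n$ with $\|w\|^2\le4\alpha n$ and
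$\|P_Zw\|^2\ge\|w\|^2/20$. Otherwise output ``null''.
\end{enumerate}
\end{algorithm}
\end{mdframed}

\subsection{Proof of the coupling theorem}

Fix $S$ as in Theorem~\ref{thm:coupling}. For a symmetric matrix $M=\st M$ and $z\in\mathbb C$
let
\[
 H_z(M)=I-zM+z^2\Lambda .
\]
Write $V=\st W$, $\Gamma=W-V$ and $V_s=V+s\st{UU^\top}$. The matrices $V,\Gamma,U$ are
independent. Let $A$ and $B$ be the $S\times S$ and $S\times S^c$ blocks of $M$. We call $M$
\emph{regular} if
\[
 \nO A\le C_0\sqrt\alpha\qquad\text{and}\qquad\nO{BB^\top-I}\le C_0\sqrt\alpha .
\]

The proof has four ingredients. The first says that $H_z$ is invertible on a large disc.

\begin{lemma}[Proof deferred to Appendix~\ref{app:regular}]\label{lem:regular}
For suitable absolute constants $C_0,c_0>0$ the following hold.
\begin{enumerate}
\item For each $s\in[0,\theta]$, the matrix $V_s$ is regular with probability
$1-e^{-\Omega(k)}$.
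\item If $M$ is regular and $|z|\le r$, then $H_z(M)$ is invertible and
$\nO{H_z(M)^{-1}}\le L:=C\alpha^{-1/2}$.
\end{enumerate}
\end{lemma}

The second computes the posterior mean of the decoys.

\begin{lemma}\label{lem:posterior}
For $s\in[0,\theta]$ let $M_s=\E[UU^\top\mid V_s]$. Then
\[
 \E\Big[\one\{V_s\text{ regular}\}\,\nF{M_s-\tfrac Rn H_s(V_s)^{-1}}\Big]
 \le C\alpha^{-3/2}\,\frac{R^{3/2}}n .
\]
\end{lemma}

\begin{proof}
Given $V_s$, the density of $U$ is proportional to $e^{-n\mathcal E(U)}$, where
\[
 \mathcal E(U)=\tfrac12\nF U^2+\tfrac14\nF{V_s-s\st{UU^\top}}^2,\qquad
 \nabla\mathcal E(U)=U-sV_sU+s^2\st{UU^\top}U .
\]
This density has Gaussian tails, so integration by parts gives
$\E[\nabla\mathcal E(U)\,U^\top\mid V_s]=\frac RnI$. Let $E_1=U^\top U-I$ and
$E_2=U^\top\Pi U-aI$. Then
\[
 \st{UU^\top}U=\Pi U(U^\top U)+\Pp U(U^\top\Pi U)=\Lambda U+\Pi UE_1+\Pp UE_2 .
\]
With $N_i=\E[UE_iU^\top\mid V_s]$ we obtain the exact identity
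\begin{equation}\label{eq:stein}
 H_s(V_s)\,M_s=\tfrac RnI-s^2\big(\Pi N_1+\Pp N_2\big).
\end{equation}

Let $\zeta=C\sqrt{R/n}$ and let $\mathcal G$ be the event that $\nO{E_1},\nO{E_2}\le\zeta$.
By (G1) and $R\le k$, it has probability $1-e^{-\Omega(R)}$. Split $N_i=N_i'+N_i''$, where
$N_i'=\E[\one_{\mathcal G}UE_iU^\top\mid V_s]$. The matrix $N_i''$ is negligible. On
$\mathcal G$ we have $-\zeta UU^\top\preceq UE_iU^\top\preceq\zeta UU^\top$, and so
$-\zeta M_s\preceq N_i'\preceq\zeta M_s$. Positive semidefinite matrices have a nonnegative
inner product, which gives
\[
 \zeta^2\nF{M_s}^2-\nF{N_i'}^2=\langle\zeta M_s-N_i',\ \zeta M_s+N_i'\rangle\ge0 .
\]

Suppose that $V_s$ is regular, and let $\Delta=\nF{M_s-\frac RnH_s(V_s)^{-1}}$. Then
$\nF{M_s}\le\Delta+LR/\sqrt n$. By \eqref{eq:stein},
\[
 \Delta\le L\theta^2\Big(2\zeta\big(\Delta+LR/\sqrt n\big)+\nF{N_1''}+\nF{N_2''}\Big).
\]
Since $2L\theta^2\zeta\le1/2$, we can move the term containing $\Delta$ to the left. Up to a
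negligible term, this yields
$\Delta\le4L^2\theta^2\zeta R/\sqrt n\le C\alpha^{-3/2}R^{3/2}/n$.
\end{proof}

The third ingredient shows that the correction has the same conditional mean. For a
deterministic symmetric $M=\st M$ define
\[
 F_s(M)=\st{\E_\Gamma f_s(M+\Gamma)},\qquad \psi_s(M)=\frac Rn\int_0^sF_t(M)\,dt .
\]
By \eqref{eq:lip}, for $s\in[0,\theta]$ the map $F_s$ is $K$-Lipschitz and $\psi_s$ is
$\ell$-Lipschitz. Moreover $\psi_\theta(V)=\E\big[\st{\Psi(W)}\bigm| V\big]$.

\begin{lemma}[Proof deferred to Appendix~\ref{app:correction}]\label{lem:correction}
For $s\in[0,\theta]$,
\[
 \E\Big[\one\{V\text{ regular}\}\,\nF{F_s(V)-\st{H_s(V)^{-1}}}\Big]
 \le C\alpha^{-1/2}\big(K+\sqrt n\,(\theta/r)^D\big).
\]
\end{lemma}

The last ingredient removes the fluctuations of the correction.

\begin{lemma}[Proof deferred to Appendix~\ref{app:noise}]\label{lem:noise}
Let $\xi=\st{\Psi(W)}-\psi_\theta(V)$. Conditionally on any value of $(V,U)$,
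\[
 \Was\big(\st{W_0}-\xi,\ \st{W_0}\big)\le2\sqrt n\,\ell^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
We will use $\E\nF{UU^\top}\le2\sqrt R$, which gives $\E\nF{V_s-V}\le2\theta\sqrt R$. Let
\[
 \beta=\alpha^{-3/2}\Big(\frac{KR^{3/2}}n+\frac R{\sqrt n}\Big(\frac\theta r\Big)^D\Big).
\]
We first show that for all $s\in[0,\theta]$,
\begin{equation}\label{eq:velocity}
 \E\nF{\st{M_s}-\tfrac RnF_s(V_s)}\le C\beta .
\end{equation}
The event that $V$ or $V_s$ is not regular contributes a negligible amount. When both are
regular, we compare consecutive terms of the sequence
\[
 \st{M_s},\quad \tfrac Rn\st{H_s(V_s)^{-1}},\quad \tfrac Rn\st{H_s(V)^{-1}},\quad
 \tfrac RnF_s(V),\quad \tfrac RnF_s(V_s).
\]
Lemma~\ref{lem:posterior} bounds the first difference. By the resolvent identity, the second is
at most $\frac RnL^2\theta\nF{V_s-V}$. Lemma~\ref{lem:correction} bounds the third. The fourth is
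at most $\frac RnK\nF{V_s-V}$. Each has expectation at most $C\beta$, which proves
\eqref{eq:velocity}.

Next consider the path $X_s=V_s-\psi_s(V_s)$, which starts at $X_0=V$. It is Lipschitz in $s$.
Since $\psi_s$ is $\ell$-Lipschitz, for almost every $s$ we have
\[
 \frac{d}{ds}X_s=\st{UU^\top}-\tfrac RnF_s(V_s)+e_s,\qquad\nF{e_s}\le\ell\,\nF{UU^\top}.
\]
Let $\phi$ be smooth and $1$-Lipschitz. The matrix $X_s$ is a function of $V_s$, so inside the
expectation we may replace $UU^\top$ by $M_s$:
\[
 \E\phi(X_\theta)-\E\phi(V)
 =\int_0^\theta\E\big\langle\nabla\phi(X_s),\ \st{M_s}-\tfrac RnF_s(V_s)+e_s\big\rangle\,ds
 \le\theta\big(C\beta+2\ell\sqrt R\big).
\]
Hence $\Was(X_\theta,V)\le C\theta\beta$. Also
$\E\nF{\psi_\theta(V_\theta)-\psi_\theta(V)}\le2\ell\theta\sqrt R\le C\theta\beta$. Therefore
\begin{equation}\label{eq:path}
 \Was\big(V_\theta-\psi_\theta(V),\ V\big)\le C\theta\beta .
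\end{equation}

Finally, $\st{Y_0}=(\st{W_0}-\xi)+(V_\theta-\psi_\theta(V))$, and the second summand is a
function of $(V,U)$. We apply Lemma~\ref{lem:noise} conditionally on $(V,U)$, and then
\eqref{eq:path}. With \eqref{eq:params} and $\alpha\ge n^{-\delta/10}$, this gives
\[
 \Was\big(\st{Y_0},\ \st{W_0}+V\big)\le2\sqrt n\,\ell^2+C\theta\beta
 \le C\alpha^{-2}\Big(n^{-1/6}+\frac{n^{-\delta}}\alpha\Big)\le n^{-\delta/2}.
\]
The matrix $\st{W_0}+V$ has the law of $\sqrt2\,\st W$.
\end{proof}

\subsection{Proof of correctness of the reduction}

We first strengthen the coupling to an entrywise one.

\begin{lemma}\label{lem:spread}
In the setting of Theorem~\ref{thm:coupling}, $Y_0$ can be coupled with a matrix $V^*$
distributed as $\sqrt2\,\st W$ so that, with probability $1-o(1)$, the difference
$E=\st{Y_0}-V^*$ satisfies
\[
 \nF E\le n^{-\delta/4}\qquad\text{and}\qquad\max_{i\ne j}|E_{ij}|\le\mu/8 .
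\]
\end{lemma}

\begin{proof}
Take an optimal coupling of the two strips. The first bound follows from Markov's inequality.
Both laws are invariant under conjugation by $\mathrm O(k)\times\mathrm O(n-k)$, acting on the
coordinates in $S$ and in $S^c$. Conjugating both strips by the same independent Haar element
of this group gives another coupling with the same Frobenius error.

An off-diagonal entry of the new error has the form $\langle o',E'o\rangle$, where $E'$ is a
block of the old error. Here $o$ is uniform on the unit sphere of a space of dimension at least
$k$. Given $o$, the vector $o'$ is uniform on the unit sphere of a space of dimension at least
$k-1$. With probability $1-n^{-4}$, every coordinate of $o$ in a basis of right singular
vectors of $E'$ has absolute value at most $C\sqrt{(\log n)/k}$. In that case
$\|E'o\|\le C\nF{E'}\sqrt{(\log n)/k}$. With probability $1-n^{-4}$ we also have
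$|\langle o',E'o\rangle|\le C\|E'o\|\sqrt{(\log n)/k}$.

By a union bound, with probability $1-o(1)$ all off-diagonal entries have absolute value at most
$Cn^{-\delta/4}(\log n)/k$. This is less than $\mu/8$ because $\mu\ge1/(4k)$. We extend the
coupling by sampling $Y_0$ given its strip.
\end{proof}

Next we check the last step of Algorithm~\ref{alg}.

\begin{lemma}\label{lem:test}
Under the null distribution, with probability $1-o(1)$ no vector passes the test in step~3.
Under the planted distribution, with probability $1-o(1)$ every nonzero $w\in\{0,\pm1\}^n$ with
$\|w\|^2\le4\alpha n$ and $\langle w,x\rangle^2\ge\|w\|^2\|x\|^2/15$ passes it.
\end{lemma}

\begin{proof}
Under the null distribution the column span is uniformly random. For fixed $w$, the ratio
$\|P_Zw\|^2/\|w\|^2$ is thus distributed as $\sum_{i\le R+1}\gamma_i^2/\sum_{i\le n}\gamma_i^2$
with independent standard Gaussians $\gamma_i$. Since $R=o(n)$, it exceeds $1/20$ with
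probability at most $e^{-n/C}$. There are at most $\exp(C\alpha\log(1/\alpha)n)$ candidates $w$,
so a union bound applies when $\alpha_\eps$ is small.

Under the planted distribution the span contains $y$, and $y/\|y\|$ is within $o(1)$ of
$x/\|x\|$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\mathcal A$ runs in polynomial time and succeeds with probability at least $1/2$
against every adversary. By Lemma~\ref{lem:test}, Algorithm~\ref{alg} outputs ``planted'' with
probability $o(1)$ under the null distribution.

Now let $Z$ be planted and put $S=\{i:x_i=1\}$. This set has the law required by
Definition~\ref{def:sbm}. With probability $1-o(1)$ we have $|S|=(1+o(1))\alpha n$ and
$\|x\|^2=(2+o(1))\alpha n$. We can write $Y=Y_0+\theta yy^\top$ with $Y_0$ independent of $(x,g)$.
With probability $1-o(1)$ we have $\|g\|_\infty\le\log n$, and then
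$|\theta y_iy_j-\mu x_ix_j|\le\mu/8$ for all $i,j$.

Apply Lemma~\ref{lem:spread} conditionally on $(x,g)$. (If $|S|$ is outside its range, draw $V^*$
independently.) Given $S$, the entries $V^*_{ij}$ for pairs $\{i,j\}$ that meet $S$ are
independent $N(0,2/n)$. With probability $1-o(1)$,
\begin{equation}\label{eq:sandwich}
 |Y_{ij}-V^*_{ij}-\mu x_ix_j|\le\mu/4\qquad\text{for all }i\in S,\ j\ne i .
\end{equation}

Choose $t\ge0$ with $\Pr(N(0,2/n)>-t)=p$. We claim that $t\le\mu/2$. Since $\mu\sqrt n=o(1)$,
\[
 \Pr\big(N(0,2/n)>-\mu/2\big)-\frac12\ \ge\ \frac{\theta}{15\alpha\sqrt n}
 =\frac{\alpha^{-5/4+\eps/4}}{15\sqrt n}\ \ge\ \frac{\alpha^{-5/4+\eps/2}}{\sqrt n}
 \ \ge\ p-\frac12 ,
\]
which proves the claim. Define a graph $G^0$ on the pairs that meet $S$. A pair inside $S$ is an
edge if $V^*_{ij}>-t$. A pair with one endpoint in $S$ is an edge if $V^*_{ij}>0$. Then $(S,G^0)$
has \emph{exactly} the law of the random part of Definition~\ref{def:sbm}.

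On the event \eqref{eq:sandwich}, the graph $G$ is a permitted modification of $G^0$:
\begin{itemize}
\item If $i,j\in S$ and $\{i,j\}\in G^0$, then $Y_{ij}>-\mu/2+\mu-\mu/4=\mu/4$. So
$\{i,j\}\in G$.
\item If $i\in S$, $j\notin S$ and $\{i,j\}\notin G^0$, then $V^*_{ij}\le0$ and $x_ix_j\le0$. So
$Y_{ij}\le\mu/4$ and $\{i,j\}\notin G$.
\end{itemize}
Let $G'=G$ on this event and $G'=G^0$ otherwise. Sampling $G'$ from its conditional law given
$(S,G^0)$ is a valid adversary, and $G'=G$ with probability $1-o(1)$.

Hence, with probability at least $1/2-o(1)$, the list $\mathcal A(G)$ contains a set $T$ with
$|T\triangle S|\le|S|/2$. Its indicator vector $w$ satisfies $\|w\|^2\le\frac32|S|$ and
\[
 \langle w,x\rangle\ge|T\cap S|-|T\setminus S|=|S|-|T\triangle S|\ge|S|/2 .
\]
Thus $\langle w,x\rangle^2\ge(\frac1{12}-o(1))\|w\|^2\|x\|^2$, and $w$ passes the test by
Lemma~\ref{lem:test}. Algorithm~\ref{alg} therefore has advantage at least $1/2-o(1)$,
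contradicting Hypothesis~\ref{hyp}.
\end{proof}

\appendix

\section{Appendix organization}

Appendix~\ref{app:z2} treats $\Z_2$ synchronization. Appendix~\ref{app:upper} proves the upper
bounds. Appendix~\ref{app:lowdeg} verifies the low-degree evidence for Hypothesis~\ref{hyp} in
our parameter range. Appendix~\ref{app:deferred} proves the remaining lemmas of
Section~\ref{sec:main}.

\section{Hardness of robust $\Z_2$ synchronization}\label{app:z2}

\begin{proof}[Proof of Theorem~\ref{thm:z2}]
The estimator is given in Appendix~\ref{app:search}. For the lower bound, suppose that
$\mathcal A$ solves the task in polynomial time. We have
$\lambda\le\alpha^{-5/4+\eps/2}\le n\mu/\sqrt3$, so there is $\sigma\ge1$ with
$\lambda=n\mu/\sqrt{2+\sigma^2}$. We change step~2 of Algorithm~\ref{alg} and run $\mathcal A$ on
\[
 Y'=\frac{Y+\sigma W_1}{\sqrt{2+\sigma^2}},\qquad W_1\sim\mathrm{GOE}(n)\text{ independent}.
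\]
The analysis under the null distribution is unchanged.

Under the planted distribution, let $S$ be the support of $x$. With probability $1-o(1)$ we have
$|S|=(2+o(1))\alpha n$ and $\nF{\theta yy^\top-\mu xx^\top}\le C\theta\eta\le n^{-\delta/4}$.
By Lemma~\ref{lem:spread} we can write
\[
 \st Y=\mu xx^\top+V^*+E,
\]
where $V^*$ is distributed as $\sqrt2\,\st W$ given $x$, and $\nF E\le2n^{-\delta/4}$ with
probability $1-o(1)$. When this bound fails, we modify $Y$ by setting $E=0$. This changes the
acceptance probability by $o(1)$.

If $E$ were always zero, $(x,\st{Y'})$ would have exactly the law prescribed by
Definition~\ref{def:z2}. Call that law $P$, and call the actual law $Q$. Given $(x,V^*,E)$, the
two experiments differ by a shift of the Gaussian $\sigma\st{W_1}$ by $E$. By convexity of
relative entropy,
\[
 \KL(Q\|P)\le\frac n{4\sigma^2}\,\E\nF E^2\le n^{1-\delta/2}.
\]
Let the adversary fill in the matrix using the conditional law of $Y'$ given $(x,\st{Y'})$. This
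is defined $P$-almost everywhere, because under both laws the strip has a positive density
given $x$. Applying this kernel and then $\mathcal A$ does not increase relative entropy.

For every event $F$ we have $Q(F)\le(\KL(Q\|P)+\log2)/\log(1/P(F))$. So $\mathcal A$ fails on $Y'$
with probability at most $(n^{1-\delta/2}+\log2)/(\alpha^2n)$. This is $o(1)$, as
$\alpha^2\ge n^{-\delta/5}$. A vector $\hat x\in\{0,\pm1\}^n$ with $\|\hat x-x\|^2\le\|x\|^2/2$
satisfies $\|\hat x\|^2\le\frac32|S|$ and
$\langle\hat x,x\rangle^2\ge\|\hat x\|^2\|x\|^2/2$. It passes the test by Lemma~\ref{lem:test},
which contradicts Hypothesis~\ref{hyp}.
\end{proof}

\section{Upper bounds}\label{app:upper}

\subsection{Exhaustive search}\label{app:search}

We prove part~1 of Proposition~\ref{prop:upper} together with the positive part of
Theorem~\ref{thm:z2}. The argument follows the pigeonhole strategy of \cite{SCV18,Ste17}.

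Let $m=\lceil\alpha^2n/16\rceil$. For a set $T$ of size $m$, define a vector $N(T)$ that vanishes
on $T$. In the graph model, for $j\notin T$, let $N(T)_j=1$ if $j$ has at least $m(p+q)/2$
neighbors in $T$, and $N(T)_j=0$ otherwise. In the $\Z_2$ model with observed matrix $Y$, let
$N(T)_j$ be the element of $\{0,\pm1\}$ closest to $\frac n{\lambda m}\sum_{i\in T}Y_{ij}$.

For a vector $w$ let $w^+=\{i:w_i=1\}$. Call $w\in\{0,1\}^n$ (respectively $w\in\{0,\pm1\}^n$)
\emph{consistent} if $\alpha n/2\le|w^+|\le2\alpha n$ and, for each $T\subseteq w^+$ of size $m$,
the vectors $N(T)$ and $w$ differ in at most $\alpha n/32$ coordinates. The estimator outputs a
maximal family of consistent vectors whose sets $w^+$ pairwise share fewer than $m$ vertices.

\paragraph{List size.}
If the family had $h=\lceil4/\alpha\rceil$ members, their sets $w^+$ would cover at least
$h\alpha n/2-h^2\alpha^2n/32>n$ vertices. So it has at most $4/\alpha$ members.

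\paragraph{The truth is consistent.}
Let $w$ be $\one_S$ (respectively $x$). The size condition fails with probability at most
$2e^{-\alpha n/8}$. Assume that it holds, and fix $T\subseteq w^+$. Before the adversary acts, the
coordinates $j\notin T$ of $N(T)$ are wrong independently. Each is wrong with probability at most
$e^{-m(p-q)^2/2}$ (respectively $2e^{-\lambda^2m/(8n)}$). For large $C$ this is at most
$\alpha^{200}$. The adversary cannot make a correct coordinate wrong.

The probability of at least $\alpha n/64$ wrong coordinates outside $T$ is thus at most
$(64e\alpha^{199})^{\alpha n/64}\le\alpha^{\alpha n}$. There are at most $2^{2\alpha n}$ sets $T$,
and $m\le\alpha n/64$. So $w$ is consistent with probability at least $1-e^{-\alpha^2n}$.

\paragraph{Accuracy.}
By maximality, $w^+$ shares a set $T$ of $m$ vertices with $\hat w^+$ for some listed $\hat w$.
Both vectors are close to $N(T)$, so they differ in at most $\alpha n/16$ coordinates. Hence
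$\|\hat w-w\|^2\le\alpha n/4\le|S|/2$. \qed

\subsection{A semidefinite program}

We prove part~2 of Proposition~\ref{prop:upper}. We combine an exchange argument as in
\cite{MMT20} with a spectral bound on the strip as in \cite{DdHS23}. Let $A_G$ be the adjacency
matrix of $G$, and let $X$ maximize
\[
 \sum_{i\ne j}\Big((A_G)_{ij}-\frac{p+q}2\Big)X_{ij}
\]
over positive semidefinite matrices with unit diagonal and nonnegative entries. The algorithm
lists the $n$ sets $\{j:X_{ij}\ge1/2\}$, for $i\in[n]$.

The matrix $X'=\one_S\one_S^\top+\Pp X\Pp$ is feasible. The difference $X'-X$ is supported on the
strip and has zero diagonal. It is nonnegative on $S\times S$ and nonpositive elsewhere. Let
$\Xi$ be the centered strip of the adjacency matrix before the adversary acts. Its entries are
bounded and independent up to symmetry, so with probability $1-o(1)$ we have
$\nO\Xi\le C\sqrt n$ and $k\ge\alpha n/2$. Monotone changes only favor $X'$ over $X$. Optimality of
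$X$ therefore gives
\[
 \frac{p-q}2\sum_{i,j}|X'_{ij}-X_{ij}|\le|\langle\Xi,X'-X\rangle| .
\]
A feasible matrix is the Gram matrix of $n$ unit vectors, so its strip has nuclear norm at most
$2\sqrt{kn}$. It follows that $\sum_{i,j}|X'_{ij}-X_{ij}|\le Cn\sqrt k/(p-q)$. This is at most
$k^2/4$ when $\snr$ is a large multiple of $\alpha^{-3}$. Then some row $i\in S$ of $X$ is within
$k/4$ of $\one_S$ in $\ell_1$ norm, and its set makes at most $k/2$ errors. \qed

\section{Low-degree evidence for the hypothesis}\label{app:lowdeg}

The following is a coarse version of the computation in \cite{MW21}. We include it only to show
that it covers the parameters of Hypothesis~\ref{hyp}.

\begin{lemma}
In the setting of Hypothesis~\ref{hyp}, the projection of the likelihood ratio onto polynomials of
degree at most $n^{\delta/2}$ has squared norm $1+o(1)$ under the null distribution.
\end{lemma}

\begin{proof}
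Let $\hat h_j$ be the mean of the $j$-th orthonormal Hermite polynomial at $\sqrt n\,y_1$. Then
$\hat h_0=1$ and $\hat h_1=\hat h_2=\hat h_3=0$. The noise multiplies $\hat h_j$ by
$(1-\eta^2)^{j/2}$. The monic Hermite polynomial at $t$ equals $\E(t+\mathrm i\gamma)^j$ with
$\gamma\sim N(0,1)$. Together these give $\hat h_j^2\le(C/\alpha)^j$.

Let $o,o'$ be independent uniform unit vectors in $\R^{R+1}$. The degree-$d$ part of the likelihood
ratio has squared norm
\[
 \E\langle o,o'\rangle^d\sum_{j_1+\dots+j_n=d}\ \prod_{i=1}^n\hat h_{j_i}^2
 \ \le\ \Big(\frac dR\Big)^{d/2}\cdot2^dn^{d/4}\cdot\Big(\frac C\alpha\Big)^d ,
\]
because a nonzero term has at most $d/4$ nonzero indices $j_i$. For $d\le n^{\delta/2}$ the right
side is at most $(Cn^{-3\delta/20})^d$. The sum over $d\ge1$ is $o(1)$.
\end{proof}

\section{Deferred proofs}\label{app:deferred}

\subsection{Proof of Lemma~\ref{lem:regular}}\label{app:regular}

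\paragraph{Part 1.}
Let $U_S$ consist of the rows of $U$ in $S$. By (G1) and $R\le k$, with probability
$1-e^{-\Omega(k)}$ we have $\nO{U_S}\le3\sqrt a$ and $\nO{\Pi W\Pi}\le3\sqrt a$. Since
$s\le\alpha^{-1/4}$, the block $A$ of $V_s$ then satisfies
$\nO A\le3\sqrt a+9sa\le C\sqrt\alpha$.

Given $U_S$, the $n-k$ columns of the block $B$ are independent with law $N(0,\Sigma/n)$, where
$\Sigma=I+s^2U_SU_S^\top$. Here $\nO{\Sigma-I}\le9s^2a\le C\sqrt\alpha$. Write $B=\Sigma^{1/2}B_0$,
where $B_0$ has independent $N(0,1/n)$ entries. By (G1), $\nO{B_0B_0^\top-I}\le C\sqrt\alpha$ with
probability $1-e^{-\Omega(k)}$. Hence $\nO{BB^\top-I}\le C_0\sqrt\alpha$ for an absolute constant
$C_0$.

\paragraph{Part 2.}
In block form,
\[
 H_z(M)=\begin{pmatrix}(1+z^2)I-zA&-zB\\-zB^\top&(1+az^2)I\end{pmatrix}.
\]
For $|z|\le c_0\alpha^{-1/4}$ and small $c_0$ we have $|1+az^2|\ge1/2$. The Schur complement of the
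lower right block is
\[
 (1+z^2)I-zA-\frac{z^2BB^\top}{1+az^2}
 =I-zA-\frac{z^2(BB^\top-I)}{1+az^2}+\frac{az^4}{1+az^2}I .
\]
Its distance from $I$ in operator norm is at most $C_0c_0+2C_0c_0^2+6c_0^4$, which is at most $1/2$
for small $c_0$. The block inversion formula now gives
$\nO{H_z(M)^{-1}}\le C(1+|z|\,\nO B)^2\le C\alpha^{-1/2}$. \qed

\subsection{Proof of Lemma~\ref{lem:correction}}\label{app:correction}

\paragraph{An approximate identity for small $z$.}
Fix $|z|=1/8$. Let $Q_z=g_z(W)$ and $\tau=\frac1n\Tr(\Pp Q_z)$. The matrix $Q_z$ is symmetric, has
operator norm at most $2$, and is Lipschitz in $W$. On the event $\nO W<3$, which has probability
$1-e^{-\Omega(n)}$, we have
\begin{equation}\label{eq:res}
 \big((1+z^2)I-zV\big)Q_z-z\Gamma Q_z=I,
\end{equation}
and the derivative of $Q_z$ in a symmetric direction $\dot W$ is $zQ_z\dot WQ_z$. For indices outside
$S$ we have $\E\Gamma_{ij}\Gamma_{i'j'}=(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})/n$.
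Gaussian integration by parts in $\Gamma$ therefore gives, up to a negligible matrix,
\begin{equation}\label{eq:ibp}
 \E[\Gamma Q_z\mid V]=z\,\E\Big[\tau\,\Pp Q_z+\tfrac1n\Pp Q_z\Pp Q_z\Bigm|V\Big].
\end{equation}

By \eqref{eq:lip} and (G2), $\E|\tau-\E\tau|^2\le C/n^2$. By orthogonal invariance,
$\E Q_z=\omega I$ for a scalar $\omega$ with $|\omega|\le2$. Equations \eqref{eq:res} and
\eqref{eq:ibp} and the variance bound also hold for $S=\emptyset$. Taking normalized traces in
that case gives $(1+z^2)\omega-z^2\omega^2=1+O(1/n)$, that is,
$(\omega-1)(1-z^2\omega)=O(1/n)$. So $\omega=1+O(1/n)$. For our set $S$ this shows
$\E|\tau-(1-a)|\le C/n$.

Now substitute \eqref{eq:ibp} into the conditional expectation of \eqref{eq:res}, and use
$(1+z^2)I-z^2(1-a)\Pp=I+z^2\Lambda$. Since $\nF{Q_z}\le2\sqrt n$, we obtain
\[
 \E\nF{H_z(V)\,\E[Q_z\mid V]-I}\le C/\sqrt n\le1 .
\]
Let $\mathcal R$ be the event that $V$ is regular. By Lemma~\ref{lem:regular},
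\begin{equation}\label{eq:sub}
 \E\Big[\one_{\mathcal R}\,\nF{\E[Q_z\mid V]-H_z(V)^{-1}}\Big]\le L\qquad(|z|=1/8).
\end{equation}

\paragraph{Passing to large arguments.}
On $\mathcal R$, the function $z\mapsto H_z(V)^{-1}=\sum_jz^jh_j$ is analytic on the disc
$|z|\le r$, with operator norm at most $L$. Cauchy's formula on the circle $|z|=r$ gives
$\nF{h_j}\le\sqrt n\,Lr^{-j}$. Cauchy's formula on the circle $|z|=1/8$, together with
\eqref{eq:sub}, gives
\[
 \E\Big[\one_{\mathcal R}\,\nF{\E[u_j(W)\mid V]-h_j}\Big]\le8^jL .
\]
We use the second bound for $j\le D$ and the first for $j>D$. As $s\le\theta\le r/2$,
\[
 \E\Big[\one_{\mathcal R}\,\nF{\E[f_s(W)\mid V]-H_s(V)^{-1}}\Big]
 \le L\sum_{j\le D}(8\theta)^j+\sqrt n\,L\sum_{j>D}\Big(\frac\theta r\Big)^j
 \le L\Big(K+\sqrt n\Big(\frac\theta r\Big)^D\Big).
\]
Taking strips does not increase the Frobenius norm, and $F_s(V)$ is the strip of
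$\E[f_s(W)\mid V]$. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

Fix $(V,U)$. Then $\xi$ is a mean-zero $\ell$-Lipschitz function of $\Gamma$, it is independent of
$W_0$, and $\nF\xi\le2\ell\sqrt n$. Let $\xi'$ be an independent copy. Let $\nu$ and $\nu_0$ be the
laws of $\st{W_0}-\xi$ and $\st{W_0}$. The measure $\nu_0$ is isotropic Gaussian with variance $2/n$
on the space of strips, and $\nu$ is a mixture of its shifts. Hence
\[
 \KL(\nu\|\nu_0)\le\log\int\Big(\frac{d\nu}{d\nu_0}\Big)^2d\nu_0
 =\log\E\exp\Big(\frac n2\langle\xi,\xi'\rangle\Big).
\]
Given $\xi'$, the exponent is a mean-zero function of the standard Gaussian $\sqrt{n/2}\,\Gamma$. Its
Lipschitz constant is at most $\sqrt{n/2}\,\ell\nF{\xi'}\le\sqrt2\,n\ell^2$. By (G2),
$\KL(\nu\|\nu_0)\le n^2\ell^4$. After rescaling, (G3) gives
$\Was(\nu,\nu_0)^2\le\frac4n\,n^2\ell^4=4n\ell^4$. \qed

\end{document}
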